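# Q-LADDER: The Optimal Cost of ZNE-Anchored Correction in Quantum Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Federated Learning (QFL) trains on gradients that are biased by hardware noise. The recent Q-ANCHOR method corrects them with an anchor computed by zero-noise extrapolation (ZNE), which divides the bias by a factor $\kappa_b$ and multiplies the shot variance by a factor $\kappa_v$. In its guarantee, $\kappa_v$ multiplies the cost of the whole training run. We ask how much of this penalty is necessary when every order of ZNE is available, and we answer up to absolute constants. Suppose that order $m$ has variance $v_m$ and an $L_m$-Lipschitz bias, and that order $M$ is the one needed to bring the bias below the target accuracy $\varepsilon$. For a $\beta$-smooth objective with initial gap $\Delta$, the minimax number of gradient calls needed to find an $\varepsilon$-stationary point is

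$$\Theta\Bigg(\frac{v_M}{\varepsilon^2}+\frac{\Delta}{\varepsilon^4}\Big(\sum_{m=0}^{M}(L_{m-1}v_m)^{2/5}\Big)^{5/2}\Bigg),\qquad L_{-1}:=\beta .$$

The lower bound holds for all adaptive randomized algorithms. It is attained by Q-LADDER, which keeps one anchor per order and extrapolates each anchor in time. When $\kappa_v=\kappa_b^{\theta}$, a single anchor costs $\varepsilon^{-4-\theta}$. The optimal cost is $\varepsilon^{-4}$ for $\theta<1$, $\varepsilon^{-4}\log^{5/2}(1/\varepsilon)$ for $\theta=1$, and $\varepsilon^{-3-\theta}$ for $\theta>1$. Circuits with Poisson-distributed faults can be placed in the first regime, so their error floor can be removed at an overhead that does not depend on $\varepsilon$.

## 1 Introduction

Quantum Federated Learning (QFL) lets several clients train one parameterized quantum circuit without sharing their data. Each client estimates gradients on its own noisy device. These estimates fluctuate because of finite measurement shots, and they are biased because of hardware errors. Averaging removes the fluctuation and leaves the bias.

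Ngo, Nguyen, Xing and Thai [1] named the combination of this bias with client heterogeneity *double drift*. Their method, Q-ANCHOR, moves along raw gradients and corrects them with a slowly updated anchor obtained by zero-noise extrapolation (ZNE). Old anchors remain useful because the hardware bias is Lipschitz in the parameters. For small steps, Q-ANCHOR lowers the error floor from $U_q^2$ to $U_q^2/\kappa_b^2$, where $U_q$ bounds the raw bias and $\kappa_b$ is the suppression achieved by ZNE.

ZNE also amplifies the shot variance by a factor $\kappa_v$, and this factor multiplies the number of gradient calls required by the guarantee in [1]. A more accurate model needs a larger $\kappa_b$, which forces a larger $\kappa_v$. However, a device that can extrapolate at a high order can also extrapolate at every lower order. This leads to our question:

*What is the least possible cost of anchored training when all orders of ZNE may be used? In particular, must the overhead of mitigation grow with the accuracy?*

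**Contributions.** Our results are the following.

**(i) A lower bound for all algorithms.** We prove a lower bound for any ladder of oracles with bounded Lipschitz biases (Theorem 1). It is governed by the $2/5$ quasi-norm of the products of smoothness and variance. It also shows that no method with a single anchor can avoid the factor $\kappa_v$.

**(ii) Q-LADDER.** We give a method that anchors each order of ZNE to the next one, with a separate refresh period for each anchor. A two-term extrapolation in time makes the staleness errors of different anchors almost orthogonal.

**(iii) A matching convergence analysis.** Q-LADDER meets the lower bound up to an absolute constant, whatever the number of levels and the client heterogeneity (Theorem 2). The two theorems give a phase transition at $\kappa_v=\kappa_b$ (Corollary 1).

**(iv) Consequences for noisy circuits.** For a standard fault model with unknown, client-dependent noise, we construct ladders whose training overhead stays bounded as $\varepsilon\to0$ (Theorem 3).

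## 2 Preliminaries

This section fixes notation. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Federated Optimization

There are $N$ clients, and the goal is to minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$. Only client $i$ can estimate $\nabla f_i$. A random output $\hat x$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

### 2.2 Quantum Gradients and Hardware Drift

In QFL, $f_i(x)$ is the mean of an observable on the output of a circuit with rotation angles $x$, averaged over the client's data. The parameter-shift rule [6] writes each partial derivative as half the difference of the values at two angles shifted by $\pm\pi/2$. On noisy hardware, the resulting estimate has mean $\nabla f_i(x)+b_{q,i}(x)$ and variance at most $\sigma^2+\sigma_q^2$. Here $\sigma^2$ comes from the data and $\sigma_q^2$ from the shots. In [1], the bias $b_{q,i}$ has norm at most $U_q$ and is $L_q$-Lipschitz.

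### 2.3 Zero-Noise Extrapolation (ZNE)

ZNE [4, 5] runs a circuit at noise scales $\lambda_1,\dots,\lambda_n\ge1$ and combines the results with weights $\gamma_1,\dots,\gamma_n$. Richardson extrapolation uses the weights that evaluate the interpolating polynomial at $\lambda=0$. In the notation of [1], the mitigated oracle has bias at most $U_q/\kappa_b$ and variance at most $\sigma^2+\kappa_v\sigma_q^2$. Section 5 shows that extrapolation also shrinks the Lipschitz constant of the bias.

## 3 Related Works

**Federated and biased optimization.** FedAvg [2] averages local updates, SCAFFOLD [3] corrects them with control variates, and Q-ANCHOR [1] adds one ZNE anchor. With one unbiased oracle of variance $v$, the optimal nonconvex rate is $\Delta\beta v/\varepsilon^4$ [7]. Upper and lower bounds for one biased oracle appear in [9, 10]. Chayti and Karimireddy [11] combine an unbiased oracle with a helper whose bias is $L$-Lipschitz. To leading order, they use $O(\Delta Lv/\varepsilon^4)$ calls to the unbiased oracle. This is the two-level case of our setting.

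**Multilevel gradient methods.** Multilevel Monte Carlo [12] and its versions for optimization [13, 14] rely on level differences with small variance. Independent measurement shots do not provide such differences.

The closest earlier algorithm is Ishikawa's delayed multilevel method [15]. The idea of refreshing high levels rarely because their Lipschitz constants decay is due to that work. Its analysis assumes that the variances decay faster than the costs grow. With $M$ levels and $R$ iterations, it loses a factor $M\log R$ in the optimization term and a factor $M$ in the variance term, and it gives no lower bound. We treat growing variances and avoid these losses. To our knowledge, no matching lower bound was known for a ladder with Lipschitz biases, even up to logarithms.

**Cost of error mitigation.** The cost of one mitigated estimate is studied in [17, 18, 20]. We study the cost of a whole training run. Section 5 uses the known Poisson expansion of circuit noise [19] and the Chebyshev nodes analyzed in [17, 18].

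**Techniques.** Our predictor has the form of the optimistic gradient step [16], and we analyze it with a Haar-basis almost-orthogonality argument of Littlewood–Paley type. The lower bound borrows hidden chains, soft projections and Bernoulli masking from [7, 8]. Its new ingredient is a construction that forces all levels to be tracked along one common path.

## 4 Quantum Federated Optimization with a Ladder of Anchors

We state the model, then the lower bound, and then the algorithm that attains it.

### 4.1 Problem Setup and Assumptions

Each client has oracles at levels $m=0,1,\dots$, of which there may be finitely or infinitely many. A *call* specifies a client, a level and a point. An algorithm chooses its calls adaptively, may randomize, and may output any point. Its *budget* bounds the number of calls in every run and every dimension.

**Assumption 1 (Smoothness).** The gradient of $f$ is $\beta$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

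**Assumption 2 (Ladder of ZNE oracles).** A call $(i,m,x)$ uses fresh randomness and returns a vector $\widetilde g$ with

$$\mathbb E\widetilde g=\nabla f_i(x)+b_{i,m}(x),\qquad \mathbb E\|\widetilde g-\mathbb E\widetilde g\|^2\le v_m .$$

The map $b_{i,m}$ is $L_m$-Lipschitz and has norm at most $U_m$.

**Assumption 3 (Separated levels).** The numbers $L_m$ and $v_m$ are positive. With $L_{-1}:=\beta$, we have $L_m\le L_{m-1}/2$ for $m\ge0$ and $v_m\ge2v_{m-1}$ for $m\ge1$.

Assumption 2 is the oracle model of [1], applied to each order of extrapolation. That paper uses two levels, with $v_0=\sigma^2+\sigma_q^2$, $L_0=L_q$ and $v_1=\sigma^2+\kappa_v\sigma_q^2$. Assumption 3 discards levels that nearly duplicate a neighbor. We assume nothing about heterogeneity.

For a fixed level $M$ and $0\le m\le M$, define

$$w_m=L_{m-1}v_m,\qquad W=\sum_{m=0}^Mw_m^{2/5},\qquad a_m=\frac{w_m^{1/5}}{\sqrt W},\qquad \mathcal Q_M(\varepsilon)=\frac{v_M}{\varepsilon^2}+\frac{\Delta W^{5/2}}{\varepsilon^4}.$$

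Both proofs use the following facts:

$$\sum_{m}a_m^2=1,\qquad \frac{w_m}{a_m^5}=W^{5/2},\qquad \frac{a_{m+1}}{L_m}\ge\frac{2a_m}{L_{m-1}},\qquad \sum_{j\le m}\sqrt{v_j}\le4\sqrt{v_m}.\tag{1}$$

The third holds because $a_m/L_{m-1}$ is proportional to $v_m^{1/5}L_{m-1}^{-4/5}$. The fourth is a geometric sum and holds at every level.

### 4.2 The Unavoidable Cost of Anchoring

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 3 holds, that $\varepsilon^2\le c\beta\Delta$, and that*

$$U_m\ge C\varepsilon\sqrt{M-m}\qquad\text{for all }m<M .$$

*Consider an algorithm that satisfies one of these conditions:*

*(a) its budget, over all levels, is at most $c\,\mathcal Q_M(\varepsilon)$;*

*(b) its budget is finite, and it makes at most $c\,\Delta L_{M-1}v_M/\varepsilon^4$ calls to levels $m\ge M$.*

*Then on some instance satisfying Assumptions 1 and 2, its output has $\|\nabla f(\hat x)\|\ge2\varepsilon$ with probability at least $1/2$. In this instance the clients are identical, every bias is a gradient field, and the levels $m\ge M$ are unbiased.*

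If $U_m$ halves from level to level, the condition on the biases reduces to $U_{M-1}\ge C\varepsilon$.

**Proof sketch.** The hard function has a clock coordinate and a chain of $T\asymp\beta\Delta/\varepsilon^2$ hidden directions, which we call pins. A stationary point requires the last pin. Each level $m$ carries further hidden directions, which we call keys. They contribute gradients of size $a_m\varepsilon$ that lower levels do not see. The keys change as the clock advances, as fast as the Lipschitz bound $L_{m-1}$ allows.

A pin is exposed only when the query contains the current keys of a constant fraction of the levels, weighted by $a_m^2$. Level $m$ has about $\Delta L_{m-1}/(a_m\varepsilon^2)$ keys, and finding one takes about $v_m/(a_m\varepsilon)^2$ calls. By (1), the product is $a_m^2\Delta W^{5/2}/\varepsilon^4$. Every admissible choice of levels therefore costs $\Omega(\Delta W^{5/2}/\varepsilon^4)$. Appendix A.1 gives the full proof.

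**Impact on a single anchor.** Take $M=1$, with $U_q\ge C\varepsilon$. Part (b) requires

$$\Omega\big(\Delta L_q(\sigma^2+\kappa_v\sigma_q^2)/\varepsilon^4\big)$$

ZNE calls, however many raw calls are made. No choice of momentum or local steps removes $\kappa_v$ from the leading term of a two-level method.

### 4.3 Q-LADDER: Anchors Extrapolated in Time

A *probe* of level $m$ at $x$ works as follows. Every client calls levels $m$ and $m-1$ once at $x$, and the server averages the differences. Level $-1$ returns zero at no cost. The means of the probes of levels $0,\dots,M$ add up to $\nabla f(x)$ plus the bias of level $M$. Set

$$\eta=\frac1{2\beta},\quad R=\Big\lceil\frac{8\beta\Delta}{\varepsilon^2}\Big\rceil,\quad \tau_m=\frac{a_m\beta}{22L_{m-1}},\quad n_m=\Bigg\lceil\frac{600\,v_m}{N\varepsilon^2\big(a_m^2+\sqrt{v_m/v_M}\big)}\Bigg\rceil.\tag{2}$$

Level $m$ is *fresh* if $\tau_m<1$, which always holds for level $0$. Otherwise it is *anchored*, and its period $h_m$ is the largest power of two that is at most $\tau_m$. Its *epoch* $j\in\mathbb Z$ consists of the times $jh_m\le r<(j+1)h_m$. We put $x^r=x^0$ for $r<0$.

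> **Algorithm 1: Q-LADDER**
>
> For $r=0,\dots,R-1$:
>
> 1. For each fresh level $m$, set $c_m$ to the average of $n_m$ probes at $x^r$.
> 2. For each anchored level $m$ such that $r=jh_m$ for an integer $j$:
>    - Let $\widehat A_{m,j-1}$ be the average of $n_m$ probes, each at an independent uniform iterate of epoch $j-1$.
>    - If $j=0$, compute $\widehat A_{m,-2}$ in the same way.
>    - Set $c_m=2\widehat A_{m,j-1}-\widehat A_{m,j-2}$.
> 3. Keep the other anchors. Set $G^r=\sum_{m=0}^Mc_m$ and $x^{r+1}=x^r-\eta G^r$.
>
> Return $\hat x$ drawn uniformly from $x^0,\dots,x^{R-1}$.

**Convergence analysis.** The guarantee does not use Lipschitz continuity of the bias at the top level.

**Theorem 2 (Q-LADDER is optimal).** *Suppose that Assumptions 1–3 hold, that $U_M\le\varepsilon/16$, and that $\varepsilon^2\le\min\{\beta\Delta,\,v_0/N\}$. Then Q-LADDER returns an $\varepsilon$-stationary point after $O(\beta\Delta/\varepsilon^2)$ iterations. Each client makes $O(\mathcal Q_M(\varepsilon)/N)$ calls.*

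**Proof sketch.** The staleness error of an anchor with period $h$ has little energy at time scales below $h$, because its target is Lipschitz. It also has little energy at scales above $h$. Indeed, the predictor turns its epoch averages into second differences, which telescope. The errors of different anchors therefore add in squares.

We can then allow level $m$ an error $a_m\varepsilon$, subject only to $\sum_ma_m^2=1$. The cost is $\Delta\varepsilon^{-4}\sum_mw_m/a_m^3$, and our choice of $a_m$ minimizes it. Appendix A.2 gives the full proof.

**Corollary 1 (Phase transition).** *Consider an infinite ladder that satisfies Assumption 3, with $U_m=U_0\kappa^{-m}$, $L_m=L_0\kappa^{-m}$ and $v_m=v_0\kappa^{\theta m}$. As $\varepsilon\to0$ with all other parameters fixed, the least budget that guarantees an $\varepsilon$-stationary point is*

$$\begin{cases}\Theta(\varepsilon^{-4}),&0<\theta<1,\\ \Theta\big(\varepsilon^{-4}\log^{5/2}(1/\varepsilon)\big),&\theta=1,\\ \Theta(\varepsilon^{-3-\theta}),&\theta>1.\end{cases}$$

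*Proof.* Apply Theorem 1 with the largest $M$ such that $U_{M-1}\ge C\varepsilon$. Apply Theorem 2 with the least $M$ such that $U_M\le\varepsilon/16$. Both values are $\log_\kappa(1/\varepsilon)+O(1)$. Since $w_m\asymp\kappa^{(\theta-1)m}$, the factor $W^{5/2}$ has order $1$, $M^{5/2}$ and $\varepsilon^{1-\theta}$ in the three cases. The term $v_M/\varepsilon^2\asymp\varepsilon^{-2-\theta}$ is smaller in each case. ∎

**Discussion.** A single anchor with bias of order $\varepsilon$ costs $\varepsilon^{-4-\theta}$, so the ladder gives a polynomial saving for every $\theta>0$. Mitigation costs only a constant factor exactly when $\theta<1$.

The work per client falls linearly with $N$. Client drift does not arise, because clients evaluate their batches at shared iterates. If the server can schedule only $S$ clients per round, one iteration takes $\lceil N/S\rceil$ rounds.

## 5 Results for Noisy Circuits

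We now derive Assumption 2 from a circuit model and locate that model in the phase diagram.

**Circuit model.** Each $x_j$ is the angle of one Pauli rotation, and $f_i$ is the mean of an observable of norm at most $1$. At noise scale $\lambda\ge1$, location $\ell$ of the circuit undergoes the channel

$$\exp\big(\lambda r_\ell(\mathcal N_\ell-\mathrm{id})\big),\qquad r_\ell\ge0,\qquad \sum_\ell r_\ell\le\Lambda .$$

The rates $r_\ell$ and the channels $\mathcal N_\ell$ do not depend on $x$ or $\lambda$. They may differ between clients, and only $\Lambda>0$ is known. The model includes depolarizing and Pauli–Lindblad noise.

A call runs each of the $2d$ shifted circuits once, at one noise scale. We may take $\beta=d$ and $\Delta=2$. On noiseless hardware a call has variance at most $d$, so the standard guarantee for stochastic gradient descent is $O(d^2\varepsilon^{-4})$ calls.

**Theorem 3 (Constant overhead).** *Let $\varepsilon^2\le\min\{1,d/N\}$. Q-LADDER finds an $\varepsilon$-stationary point of the noiseless objective with at most $C_\Lambda d^2\varepsilon^{-4}$ calls, where:*

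*(a) $C_\Lambda=C\big(1-(16\Lambda)^{2/5}\big)^{-5/2}$ if $\Lambda<1/16$, using only the scales $1,3,5,\dots$;*

*(b) $C_\Lambda=Ce^{C\Lambda}$ for every $\Lambda$, using real scales $\lambda\ge1$.*

**Proof sketch.** The noisy objective is a Poisson mixture of circuit landscapes that obey common derivative bounds. Extrapolation therefore reduces the bounds on the bias and on its Lipschitz constant by the same factor. For both choices of scales, $L_{m-1}v_m$ decays geometrically. Appendix A.3 gives the full proof.

**Discussion.** No such bound holds for the weights of a single estimate. Suppose that a sequence of rules has bounded $\|\gamma\|_1$ and vanishing bias on the one-qubit landscapes $e^{-\lambda r}\cos x$, for all $0<r<\Lambda$. The functions $\sum_j\gamma_je^{-\lambda_jr}$ then tend to $1$ on $(0,\Lambda)$, and they are uniformly $O(e^{-\operatorname{Re}r})$ on the right half-plane. By Vitali's theorem they tend to $1$ on the whole half-plane, which is a contradiction. Thus the weights must diverge as $\varepsilon\to0$, while the overhead of training stays bounded.

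## 6 Conclusion

We determined the minimax cost of training with a ladder of ZNE oracles, up to absolute constants. One anchor must pay the variance amplification throughout the run. A ladder pays only a constant factor when the variance grows as a smaller power than the bias suppression, and circuits with Poisson faults admit such ladders.

The lower bound concerns the gradient-oracle model in high dimension, and its hard instance is not a circuit. It does not cover methods that use further circuit structure, such as second-order parameter shifts. Theorem 3 assumes exact noise scaling and losses that are linear in the measured expectation. We report no experiments.

# Appendix

## A Complete Proofs

### A.1 The Lower Bound (Theorem 1)

Fix an integer $T\ge1$ and a set $I\subseteq\{0,\dots,M\}$ with $1\le|I|\le T$. For $m\in I$, fix positive reals $\alpha_m,h_m$ such that

$$\sum_{m\in I}\alpha_m^2=1,\qquad h_m\ge1,\qquad h_m\text{ at least doubles along }I,\qquad \frac{\alpha_m}{h_m}\le\frac{L_{m-1}}\beta.\tag{3}$$

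In particular, $\sum_m1/h_m\le2$. These parameters are chosen in Steps III and V. They are unrelated to the periods of Algorithm 1.

**Step I: the hard function.** Fix smooth functions $\Gamma,V,\chi,\psi:\mathbb R\to[0,1]$ with the following properties.

- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$.
- $V$ is nondecreasing, equals $0$ on $(-\infty,\frac18]$, is constant on $[1,\infty)$, and has $V'\ge1$ on $[\frac14,\frac12]$.
- $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.
- $\psi$ vanishes outside $(-1,1)$, and $\sum_{k\in\mathbb Z}\psi(t-k)^2=1$.

Put $B(s)=2V(s/2+3/8)$. Then $B\ge0$, $B'\ge0$, and $B'\ge1$ on $[-\frac14,\frac14]$.

For a constant $\rho\ge3$, define the soft projection $\Pi(y)=\varphi(\|y\|)\,y/\|y\|$. Here $\varphi$ is smooth, $\varphi(s)=s$ on $[0,\rho]$, $0\le\varphi'\le1$, and $\varphi$ is constant on $[2\rho,\infty)$. In every dimension, $\|\Pi(y)\|\le\min\{\|y\|,2\rho\}$ and $\|D\Pi\|\le1$, and the second derivative of $\Pi$ has a dimension-free bound.

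The variables are a clock $t\in\mathbb R$, blocks $z_1,\dots,z_T\in\mathbb R^{d_0}$, and blocks $y_m\in\mathbb R^{d_0}\times\mathbb R^{d_0}$ for $m\in I$. There are two families of hidden unit vectors.

- The *pins* are $e_1,\dots,e_T\in\mathbb R^{d_0}$.
- The *keys* are $u_{m,k}$ for $m\in I$ and $k\in\mathbb Z$. A key lies in the first factor of $\mathbb R^{d_0}\times\mathbb R^{d_0}$ if $k$ is even, and in the second if $k$ is odd.

Write $\psi_{m,k}(t)=\psi(t/h_m-k)$, and call $u_{m,k}$ *active* at $t$ if $|t/h_m-k|<1$. Each level has at most two active keys, and they are orthogonal. Hence $u_m(t)=\sum_k\psi_{m,k}(t)u_{m,k}$ is a unit vector.

For $1\le j\le T$, let $c_j=\langle e_j,\Pi(z_j)\rangle$ and $s_j=\Gamma(c_j)$. Set $s_j=1$ for $j\le0$ and $s_j=0$ for $j>T$. Define

$$\begin{aligned}
\ell_m&=-\alpha_mh_m\,\langle u_m(t),\Pi(y_m/h_m)\rangle,\\
q&=\sum_{m\in I}\alpha_m^2\sum_k\psi_{m,k}(t)^2\,\Gamma\big(\langle u_{m,k},\Pi(y_m)\rangle\big),\qquad g=\Gamma(2q),\\
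P&=\sum_{j=1}^T\chi(t-j)\,(s_{j-1}+s_{j+1})\,B(c_j),\\
H&=\int_0^t\sum_{j\in\mathbb Z}(1-2s_j)\,\psi(t'-j)^2\,dt'.
\end{aligned}$$

The term $\ell_m$ draws $y_m$ toward the active keys. The gate $g$ opens when enough keys are in place. The term $H$ moves the clock to a position where $s_j$ changes value, and $P$ pushes the pin found there. The hard function is

$$\Phi=K_1\sum_{m\in I}\Big(\frac{\alpha_m}2\|y_m\|^2+\ell_m\Big)+\sum_{j=1}^T\Big(\frac12\|z_j\|^2-V(c_j)\Big)+K_2H-gP .$$

**Step II: small gradients require the last pin.**

**Lemma 1.** *There are absolute constants $K_1,K_2,\rho$ such that $\|\nabla\Phi\|<1/4$ implies $c_T>1/2$.*

*Proof.* At any point, at most four terms of $P$ are nonzero or have a nonzero gradient. The function $q$ is a convex combination of functions with bounded gradients. Since $\|D\Pi\|\le1$, both $|\partial_t(gP)|$ and $\|\nabla_y(gP)\|$ are at most a constant $C_0$ that does not depend on $\rho$. We choose $K_1$, $K_2$ and $\rho$ in this order. Suppose that $\|\nabla\Phi\|<1/4$.

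*1. The gate is open.* With $J_m=D\Pi(y_m/h_m)$, we have

$$\nabla_{y_m}\Phi=K_1\alpha_m\big(y_m-J_m^\top u_m(t)\big)-\nabla_{y_m}(gP).$$

If $\|y_m\|\le3$, then $J_m$ is the identity. Otherwise,

$$\|y_m-J_m^\top u_m(t)\|\ge\|y_m\|-1\ge\tfrac12\|y_m-u_m(t)\|.$$

Taking $K_1=20(1+C_0)$ therefore gives

$$\sum_m\alpha_m^2\|y_m-u_m(t)\|^2\le\frac1{100}.\tag{4}$$

The levels with $\|y_m-u_m(t)\|\le1/5$ thus have total weight $\sum\alpha_m^2\ge3/4$. Each of them has a key with $\psi_{m,k}(t)^2\ge1/2$. For that key, $\langle u_{m,k},\Pi(y_m)\rangle\ge2^{-1/2}-1/5>1/2$. Hence $q\ge3/8$ and $g=1$.

*2. The clock is nearly balanced.* By (4), $\alpha_m\|y_m\|\le2$ for every $m$. It follows that

$$\sum_m|\partial_t\ell_m|\le C\sum_m\frac{\alpha_m\|y_m\|}{h_m}\le C,$$

with $C$ independent of $\rho$. Thus $K_2|\partial_tH|\le\frac14+C_0+CK_1$. Choose $K_2$ large enough that this gives $|\partial_tH|<1$.

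*3. Every $s_j$ is $0$ or $1$.* For $1\le j\le T$, let $\omega_j(t)=\int_0^t\psi(t'-j)^2dt'$. This lies in $[0,1]$, because the integrand vanishes for $t'\le0$ and has total integral $1$. We have $\nabla_{z_j}\Phi=z_j-F_j\,D\Pi(z_j)^\top e_j$, where

$$\begin{aligned}F_j={}&V'(c_j)+g\,\chi(t-j)(s_{j-1}+s_{j+1})B'(c_j)\\&+\Gamma'(c_j)\Big(2K_2\,\omega_j(t)+g\sum_{i=j\pm1,\ 1\le i\le T}\chi(t-i)B(c_i)\Big).\end{aligned}$$

Every term is nonnegative, and $F_j\le C(1+K_2)$ with $C$ independent of $\rho$. Take $\rho=3+C(1+K_2)$. Then $\|z_j\|<F_j+\frac14<\rho$, so $\Pi$ is the identity near $z_j$ and $|c_j-F_j|<\frac14$.

If $c_j\in[\frac14,\frac12]$, then $F_j\ge V'(c_j)\ge1$, which is impossible. So either $c_j>\frac12$ and $s_j=1$, or

$$s_j=0,\qquad|c_j|<\tfrac14,\qquad F_j<\tfrac12.\tag{5}$$

*4. The clock is at the end.* Let $n=\lfloor t\rfloor$. The derivative $\partial_tH$ is a convex combination of $1-2s_n$ and $1-2s_{n+1}$. Since $|\partial_tH|<1$, we have $s_n\ne s_{n+1}$. Let $j\in\{n,n+1\}$ be the index with $s_j=0$, so that $j\ge1$.

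Suppose that $j\le T$. Then $g=\chi(t-j)=1$, $s_{j-1}+s_{j+1}\ge1$ and $B'(c_j)\ge1$. This gives $F_j\ge1$, contrary to (5). Hence $j>T$. Its neighbor with value $1$ must be $T$, so $c_T>1/2$. ∎

**Step III: regularity and the oracles.**

**Lemma 2.** *The gradient of $\Phi$ is $C$-Lipschitz, and $\Phi(0)-\inf\Phi\le CT$. Also, $\nabla\ell_m$ has norm at most $C\alpha_m$ and is $(C\alpha_m/h_m)$-Lipschitz.*

*Proof.* We can write $\ell_m=\alpha_mh_m\,\bar\ell_m(t/h_m,y_m/h_m)$, where the first two derivatives of $\bar\ell_m$ are bounded by $C$. This proves the last claim. It also bounds the Hessian of $\sum_m\ell_m$, since $\sum_m\alpha_m/h_m\le2$.

The quadratic terms and $\sum_jV(c_j)$ have block-diagonal Hessians with bounded blocks. The functions $q$ and $P$ have bounded values, gradients and Hessians: $q$ is a convex combination of such functions, and $P$ is locally a sum of at most five. The same therefore holds for $gP$.

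Finally, $H$ is a function of $t$ alone minus $2\sum_{j=1}^Ts_j\omega_j(t)$. Its Hessian in $z$ is block diagonal with bounded blocks. At most two of its mixed blocks are nonzero, and these and $\partial_t^2H$ are bounded.

For the gap, note that $\Phi(0)=0$ and $\frac{\alpha_m}2\|y_m\|^2+\ell_m\ge-\frac12$. The integrand of $H$ lies in $[-1,1]$. It equals $-1$ for $t'\le0$ and $1$ for $t'\ge T+1$, so $H\ge-(T+1)$. Since $|I|\le T$, $V\le1$ and $gP\le C$, we get $\Phi\ge-CT$. ∎

Let $\nu=8C_1\varepsilon/\beta$ for a large absolute constant $C_1$. Start at $x^0=0$, and give every client the objective $f$, where

$$f(x)=8\varepsilon\nu\,\Phi(x/\nu),\qquad f^{(m)}(x)=8\varepsilon\nu K_1\,\ell_m(x/\nu).$$

By Lemma 2 and (3), if $C_1$ is large enough then $f$ is $\beta$-smooth and $\nabla f^{(m)}$ is $(L_{m-1}/2)$-Lipschitz. Also, $\|\nabla f^{(m)}\|\le C_2\varepsilon\alpha_m$ for an absolute constant $C_2$.

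The gap of $f$ is at most $C\varepsilon^2T/\beta$. Assumption 1 therefore holds with $T=\lfloor c'\beta\Delta/\varepsilon^2\rfloor$ for a small absolute $c'$. The hypothesis on $\varepsilon$ ensures $T\ge1$. By Lemma 1,

$$\|\nabla f(x)\|<2\varepsilon\quad\Longrightarrow\quad c_T>1/2\ \text{ at }x/\nu.\tag{6}$$

A call to level $m$ returns

$$\nabla\Big(f-\sum_{j\in I}f^{(j)}\Big)(x)+\sum_{j\in I,\ j\le m}\frac{\xi_j}{p_{m,j}}\nabla f^{(j)}(x),\qquad p_{m,j}=\min\Big\{1,\frac{4C_2^2\varepsilon^2\alpha_j^2}{\sqrt{v_jv_m}}\Big\},\tag{7}$$

where the $\xi_j$ are fresh independent Bernoulli variables with means $p_{m,j}$.

Terms with $p_{m,j}=1$ add no variance, so the variance is at most $\frac14\sum_{j\le m}\sqrt{v_jv_m}\le v_m$. The bias is $-\sum_{j\in I,\,j>m}\nabla f^{(j)}$, which vanishes for $m\ge M$. For $m<M$, its Lipschitz constant is at most $\frac12\sum_{j>m}L_{j-1}\le L_m$. By Cauchy–Schwarz, its norm is at most $C_2\varepsilon\sqrt{M-m}\le U_m$. Thus Assumption 2 holds.

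**Step IV: undisclosed vectors stay hidden.** Draw all pins and keys independently and uniformly from their unit spheres. Write each query as $x/\nu=(t,z,y)$.

We define a *simulated run* of the algorithm. It maintains a set of disclosed vectors, which is initially empty. Before a call, let $\hat q$ be $q$ with the terms of undisclosed keys deleted. A call to level $m$ draws its variables $\xi_j$ and applies two rules.

- **(R1)** If $\hat q>1/8$ and the first undisclosed pin $e_n$ has $|t-n|<2$, disclose $e_n$.
- **(R2)** For each $j\in I$ with $j\le m$ and $\xi_j=1$, disclose the active keys of level $j$.

The simulated response is (7) with two changes. Each occurrence of $\Gamma$ or $V$ applied to the inner product with a previously undisclosed vector is replaced by the zero function. Each term of $P$ whose pin remains undisclosed is deleted. Inactive keys contribute neither values nor derivatives, so this response uses only disclosed vectors.

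**Lemma 3.** *Suppose that the algorithm has budget $Q$ and that $d_0\ge CT(Q+1)$. Then its true output satisfies*

$$\Pr\big[\|\nabla f(\hat x)\|<2\varepsilon\big]\le\tfrac14+\Pr[\text{the simulated run discloses }e_T].$$

*Proof.* Treat the output as a last, unanswered query. Call a query *lucky* if $|c_j|\ge1/8$ for a previously undisclosed pin, or $|\langle u_{m,k},\Pi(y_m)\rangle|\ge1/8$ for a previously undisclosed active key.

We claim that the two responses agree at a query that is not lucky. The first change has no effect, because $\Gamma$ and $V$ vanish below $1/8$. In particular, $q=\hat q$.

For the second change, note that the disclosed pins form an initial segment $e_1,\dots,e_{n-1}$. For $j>n$, the factor $s_{j-1}+s_{j+1}$ vanishes near the query. If the term $j=n$ is deleted, then $q\le1/8$ or $|t-n|\ge2$. In that case $g$ or $\chi(t-n)$ vanishes together with its gradient. So no deleted term contributes to $\nabla(gP)$, which proves the claim.

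In the simulated run, each query and each decision to disclose depends only on the algorithm's randomness, the variables $\xi_j$, and vectors already disclosed. Given the history, every undisclosed vector is therefore still uniform. Its squared inner product with a vector of norm at most $2\rho$ has mean at most $4\rho^2/d_0$.

Each query involves at most $T+2|I|\le3T$ such inner products. By Markov's inequality and a union bound, a lucky query occurs with probability at most $CT(Q+1)/d_0$, which is at most $1/4$ for our choice of $d_0$. If none occurs, the true and simulated runs coincide. If moreover $e_T$ is undisclosed, the output has $c_T<1/8$, and (6) applies. ∎

**Step V: counting keys.** Let $k_m$ be the number of keys of level $m$ disclosed in the simulated run, and let

$$X=\sum_{m\in I}\alpha_m^2h_mk_m .$$

Suppose that $e_T$ is disclosed. Then (R1) was applied for every $n\le T$. For each such $n$, the levels that have a disclosed key $u_{m,k}$ with $|n-kh_m|<h_m+2$ have total weight $\sum\alpha_m^2>1/8$. One key satisfies this inequality for at most $2h_m+5\le7h_m$ integers $n$. Summing over $n$ gives $X\ge T/56$, and so

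$$\Pr[e_T\text{ is disclosed}]\le56\,\mathbb EX/T.\tag{8}$$

By (R2), a call to level $m$ increases $X$ in conditional expectation by at most

$$2\sum_{j\in I,\ j\le m}\alpha_j^2h_jp_{m,j}.\tag{9}$$

It suffices to choose parameters for which $e_T$ is disclosed with probability at most $1/4$. Lemma 3 then gives failure probability at least $1/2$ on average over the hidden vectors, and hence for some fixed choice of them.

*One level.* Take $I=\{M\}$, $\alpha_M=1$ and $h_M=\beta/L_{M-1}$, which satisfy (3). Suppose that at most $Q'$ calls go to levels $m\ge M$. Only these calls disclose keys, and each does so with probability at most $C\varepsilon^2/v_M$. No pin is disclosed before a key is. Combining this with (8) and (9) gives

$$\Pr[e_T\text{ is disclosed}]\le CQ'\min\Big\{\frac{\varepsilon^2}{v_M},\ \frac{\varepsilon^4}{\Delta L_{M-1}v_M}\Big\}.$$

This proves part (b). It also shows that a budget of $cv_M/\varepsilon^2$ is insufficient.

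*Many levels.* It remains to show that a budget of $c\Delta W^{5/2}/\varepsilon^4$ is insufficient. Put $h_m=2a_m\beta/L_{m-1}$ for $0\le m\le M$, and give level $m$ the weight $a_m^2$. If $h_m<1$, then $a_m<2^{-m-1}$. Such levels have total weight at most $1/3$, which leaves two cases.

First, suppose that the levels with $h_m>T$ have weight at least $1/3$. Each of them has $L_{m-1}\le2\beta/T$. Hence

$$\frac W3\le\Big(\frac{2\beta}T\Big)^{2/5}\sum_{m\le M}v_m^{2/5}\le C\Big(\frac{\beta v_M}T\Big)^{2/5}.$$

Then $\Delta W^{5/2}/\varepsilon^4\le Cv_M/\varepsilon^2$, and the one-level bound suffices.

Otherwise, the set $I=\{m:1\le h_m\le T\}$ has weight at least $1/3$. Normalize its $a_m$ to obtain $\alpha_m\le\sqrt3\,a_m$ with $\sum_{m\in I}\alpha_m^2=1$. By (1), the conditions (3) hold and $|I|\le1+\log_2T\le T$. Again by (1), the quantity (9) is at most

$$C\beta\varepsilon^2\sum_{j\in I,\ j\le m}\frac{a_j^5}{w_j}\sqrt{\frac{v_j}{v_m}}\le\frac{C\beta\varepsilon^2}{W^{5/2}}$$

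for every level $m$. For a budget $Q$, (8) now bounds the probability of disclosing $e_T$ by $CQ\varepsilon^4/(\Delta W^{5/2})$.

Thus a small multiple of either term of $\mathcal Q_M(\varepsilon)$ is an insufficient budget. This proves part (a). ∎

### A.2 Q-LADDER (Theorem 2)

**Step I: staleness errors are almost orthogonal.** For a sequence of vectors indexed by $\mathbb Z$, let $\|\cdot\|_2$ denote its $\ell^2$ norm. For $k\ge0$, let $P_k$ average a sequence over each block $[j2^k,(j+1)2^k)$.

**Lemma 4.** *Let $h_m$ be finitely many distinct powers of two. Let $\phi_m:\mathbb Z\to\mathbb R^d$ have finitely supported increments $\delta_m(r)=\phi_m(r)-\phi_m(r-1)$. Let $A_{m,j}$ be the mean of $\phi_m$ on $[jh_m,(j+1)h_m)$, and for $r$ in this epoch let*

$$E_m(r)=\phi_m(r)-2A_{m,j-1}+A_{m,j-2}.$$

*Then*

$$\|\phi_m-P_k\phi_m\|_2\le2^{k-1}\|\delta_m\|_2,\qquad\Big\|\sum_mE_m\Big\|_2^2\le64\sum_mh_m^2\|\delta_m\|_2^2.\tag{10}$$

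*Proof.* Fix a level and drop its index. On a block $\mathcal B$ of length $n$, Cauchy–Schwarz gives

$$\|\phi(r)-\phi(r')\|^2\le|r-r'|\sum_{s\in\mathcal B}\|\delta(s)\|^2 .$$

The sum of squared deviations from the block mean is therefore

$$\frac1{2n}\sum_{r,r'\in\mathcal B}\|\phi(r)-\phi(r')\|^2\le\frac{n^2}6\sum_{s\in\mathcal B}\|\delta(s)\|^2 .$$

Summing over blocks proves the first inequality.

For the second, write $h=2^l$ and $\mathcal H_k=P_k-P_{k+1}$.

*Scales $k<l$.* The predictor is constant on blocks of length $2^{k+1}$. Hence $\mathcal H_kE=P_k(\phi-P_{k+1}\phi)$, and

$$\|\mathcal H_kE\|_2\le2^{k-l}\,h\|\delta\|_2 .$$

*Scales $k\ge l$.* Let $Y_j=A_j-A_{j-1}$. By Jensen's inequality and the triangle inequality,

$$\sum_j\|Y_j\|^2\le\frac1h\|\phi-\phi(\cdot-h)\|_2^2\le h\|\delta\|_2^2 .$$

The mean of $E$ on epoch $j$ is $Y_j-Y_{j-1}$. On a block of length $2^k$ made of the epochs $j_0+1,\dots,j_1$, its mean is therefore $2^{l-k}(Y_{j_1}-Y_{j_0})$. Summing over blocks gives

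$$\|\mathcal H_kE\|_2^2\le\|P_kE\|_2^2\le\frac{4h^2}{2^k}\sum_j\|Y_j\|^2\le4\cdot2^{l-k}\,h^2\|\delta\|_2^2 .$$

Define $\mathcal K(i)=2^i$ for $i<0$ and $\mathcal K(i)=2^{1-i/2}$ for $i\ge0$, so that $\sum_i\mathcal K(i)<8$. The sequence $\sum_mE_m$ is finitely supported, and so it is the orthogonal sum of its Haar components. With $l_m=\log_2h_m$, we obtain

$$\Big\|\sum_mE_m\Big\|_2^2\le\sum_{k\ge0}\Big(\sum_m\mathcal K(k-l_m)\,h_m\|\delta_m\|_2\Big)^2 .$$

The $l_m$ are distinct integers, so Young's convolution inequality completes the proof. ∎

**Step II: decomposing the direction.** Let $b_m=\frac1N\sum_ib_{i,m}$. Define

$$\mu_{-1}=0,\qquad\mu_m=\nabla f+b_m\ \ (0\le m<M),\qquad\mu_M=\nabla f,\qquad D_m=\mu_m-\mu_{m-1}.$$

Then $\sum_mD_m=\nabla f$, and $D_m$ is $2L_{m-1}$-Lipschitz. A probe of level $m$ at $x$ has mean $D_m(x)+\mathbf 1_{m=M}\,b_M(x)$ and variance at most $2v_m/N$.

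Apply Lemma 4 to the anchored levels, along each sample path. Take $\phi_m(r)=D_m(x^r)$ for $0\le r<R$, extended by constants on both sides. The periods are distinct by (1). Since $h_m\le\tau_m$,

$$\Sigma:=\sum_mh_m^2\|\delta_m\|_2^2\le\sum_m(2\eta L_{m-1}\tau_m)^2\sum_{r<R}\|G^r\|^2\le\frac1{484}\sum_{r<R}\|G^r\|^2.\tag{11}$$

Write each batch average as its conditional mean, given everything computed before that batch, plus a centered error. This gives

$$G^r-\nabla f(x^r)=-\sum_{m\text{ anchored}}E_m(r)+Z^r+\bar b^{\,r}.$$

Here $Z^r$ collects the centered errors. The vector $\bar b^{\,r}$ collects the terms in $b_M$, so $\|\bar b^{\,r}\|\le3U_M$.

**Step III: sampling noise.** The centered error of a fresh batch has second moment at most $2v_m/(Nn_m)$. For an anchored level, let $S_{m,j}$ be the mean of $\|\phi_m(r)-A_{m,j}\|^2$ over epoch $j$. That epoch is complete when $\widehat A_{m,j}$ is computed. By the law of total variance, the centered error of $\widehat A_{m,j}$ has second moment at most

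$$\frac{2v_m}{Nn_m}+2\,\mathbb ES_{m,j}+2\cdot\mathbf 1_{m=M}\,U_M^2 .$$

The batches are computed in a deterministic order. Their centered errors are therefore martingale differences, and they are orthogonal in expectation.

In $Z^r$, each anchored level contributes two such errors, with squared coefficients $4$ and $1$. Each error is used with each coefficient for at most $h_m$ iterations. The first inequality in (10) gives $h_m\sum_jS_{m,j}\le h_m^2\|\delta_m\|_2^2$. Consequently,

$$\sum_{r<R}\mathbb E\|Z^r\|^2\le10R\sum_m\frac{v_m}{Nn_m}+10RU_M^2+10\,\mathbb E\Sigma .$$

By (1) and (2), $\sum_mv_m/(Nn_m)\le5\varepsilon^2/600$. Combining the three parts of the error with (10), (11) and $U_M\le\varepsilon/16$, we get

$$\sum_{r<R}\mathbb E\|G^r-\nabla f(x^r)\|^2\le222\,\mathbb E\Sigma+\frac{R\varepsilon^2}4+57RU_M^2\le\frac12\sum_{r<R}\mathbb E\|G^r\|^2+\frac{R\varepsilon^2}2.\tag{12}$$

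**Step IV: descent.** Smoothness and $\eta=1/(2\beta)$ give

$$f(x^{r+1})\le f(x^r)-\frac\eta2\|\nabla f(x^r)\|^2-\frac\eta4\|G^r\|^2+\frac\eta2\|G^r-\nabla f(x^r)\|^2 .$$

All second moments are finite, by induction on $r$. Sum over $r$ and apply (12). The terms in $\|G^r\|^2$ cancel, and

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4\beta\Delta}R+\frac{\varepsilon^2}2\le\varepsilon^2 .$$

**Step V: counting calls.** Level $m$ uses at most $2+2R/\tau_m$ batches, whether it is fresh or anchored. A batch costs at most $2Nn_m$ calls. Since $v_m\ge N\varepsilon^2$, rounding in (2) costs only a constant factor, so

$$Nn_m\le\frac C{\varepsilon^2}\min\Big\{\sqrt{v_mv_M},\ \frac{v_m}{a_m^2}\Big\}.$$

Also, $R\le9\beta\Delta/\varepsilon^2$. By (1), the total number of calls is at most

$$\frac C{\varepsilon^2}\sum_m\sqrt{v_mv_M}+\frac{C\Delta}{\varepsilon^4}\sum_m\frac{w_m}{a_m^3}\le C\,\mathcal Q_M(\varepsilon).$$

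The clients share these calls equally. ∎

### A.3 Noisy Circuits (Theorem 3)

**Step I: bias, smoothness and variance.** Add a location with the identity channel, so that the rates sum to exactly $\Lambda$. The channel at location $\ell$ applies $\mathcal N_\ell$ a Poisson number of times, with mean $\lambda r_\ell$. The total number of faults is Poisson with mean $\lambda\Lambda$. Given this total, the distribution of the fault locations does not depend on $\lambda$. The noisy objective of client $i$ is therefore

$$\sum_{k\ge0}p_k(\lambda\Lambda)\,f_{i,k}(x),\qquad p_k(z)=\frac{e^{-z}z^k}{k!},\qquad f_{i,0}=f_i,$$

where $f_{i,k}$ averages circuits with $k$ faults.

Each $f_{i,k}$ is bounded by $1$ and obeys the parameter-shift rule. Applying that rule once and twice bounds all first and second partial derivatives by $1$. Hence $\|\nabla f_{i,k}\|\le\sqrt d$ and $\|\nabla^2f_{i,k}\|\le d$.

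Take $n$ scales with Richardson weights $\gamma_j$. Since $p_k'=p_{k-1}-p_k$, with $p_{-1}=0$, the $n$-th derivative of $p=(p_k)_k$ has $\ell^1$ norm at most $2^n$ on $[0,\infty)$. Pair $p$ with any sequence bounded by $1$ and apply the Lagrange remainder formula. This gives

$$\delta:=\Big\|\sum_j\gamma_j\,p(\lambda_j\Lambda)-p(0)\Big\|_1\le\frac{2^n}{n!}\prod_j(\lambda_j\Lambda).\tag{13}$$

The extrapolated gradient thus has a bias of norm at most $\delta\sqrt d$ and Lipschitz constant at most $\delta d$.

To implement a call, draw a data point and choose $j$ with probability $|\gamma_j|/\|\gamma\|_1$. Form the one-shot parameter-shift estimate at scale $\lambda_j$, which lies in $[-1,1]^d$. Multiply it by $\operatorname{sign}(\gamma_j)\|\gamma\|_1$. The result has the required mean and variance at most $d\|\gamma\|_1^2$.

**Step II: odd scales.** Let level $m$ use the $n=m+1$ scales $\lambda_j=2j+1$, for $0\le j<n$. Since $(2n-1)!!\le2^{n-1}n!$, inequality (13) gives $\delta\le(4\Lambda)^n$. The weights satisfy

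$$|\gamma_j|=\frac{(2n-1)!!}{(2j+1)\,2^{n-1}\,j!\,(n-1-j)!}\le\binom n{j+1},$$

so $\|\gamma\|_1\le2^n$. We may take $L_m=d(4\Lambda)^{m+1}$ and $v_m=d\,4^{m+1}$. For $\Lambda<1/16$, Assumption 3 holds and $w_m=4d^2(16\Lambda)^m$. For every $M$, it follows that

$$W^{5/2}\le4d^2\big(1-(16\Lambda)^{2/5}\big)^{-5/2}.$$

**Step III: Chebyshev scales.** Let the numbers $\lambda_j\Lambda$ be the $n$ Chebyshev nodes of $[\Lambda,\Lambda+n/4]$. The affine map from this interval to $[-1,1]$ sends them to the zeros $\zeta_j$ of the Chebyshev polynomial $T_n$. It sends $0$ to $\zeta_*=-(1+8\Lambda/n)$.

Since $\operatorname{arccosh}(1+s)\le\sqrt{2s}$, we have $|T_k(\zeta_*)|\le e^{4\sqrt{\Lambda n}}$ for $k\le n$. The product formula for $T_n$ and discrete orthogonality give

$$\prod_j(\lambda_j\Lambda)=2\Big(\frac n{16}\Big)^n|T_n(\zeta_*)|,\qquad\gamma_j=\frac1n\Big(1+2\sum_{k=1}^{n-1}T_k(\zeta_j)T_k(\zeta_*)\Big).$$

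Now use $n!\ge(n/e)^n$, $e^2<8$, $4\sqrt{\Lambda n}\le32\Lambda+n/8$ and $n\le8e^{n/8}$. With (13), these yield

$$\delta\le2e^{32\Lambda-7n/8},\qquad\|\gamma\|_1\le16e^{32\Lambda+n/4}.$$

Let level $m$ use $n=n_0+2m$ nodes, where $n_0=\lceil37\Lambda\rceil+2$. We may take

$$L_m=\frac d2\,e^{-7m/4},\qquad v_m=256\,d\,e^{64\Lambda+n_0/2+m}.$$

Assumption 3 holds, and $w_m\le Cd^2e^{83\Lambda}e^{-3m/4}$. Hence $W^{5/2}\le Cd^2e^{83\Lambda}$ for every $M$.

**Step IV: the final bound.** In both ladders we may take $U_m=L_m/\sqrt d$. Let $M$ be the first level with $U_M\le\varepsilon/16$. Then $L_{M-1}\ge\varepsilon/16$, also when $M=0$. Since $\varepsilon\le1$,

$$\frac{v_M}{\varepsilon^2}\le\frac{16w_M}{\varepsilon^3}\le\frac{16W^{5/2}}{\varepsilon^4}.$$

With $\Delta=2$, this gives $\mathcal Q_M(\varepsilon)\le18W^{5/2}/\varepsilon^4$. The hypotheses of Theorem 2 hold because $v_0\ge d$ and $\beta\Delta=2d$. Steps II and III now give parts (a) and (b). ∎
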